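\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\sX}{{\mathsf X}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\Lag}{{\mathscr L}}
\newcommand{\DG}{{\mathscr D}}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dive}{div}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Primal Dual Inequality for the\\ Proximal Stochastic Gradient Langevin Algorithm}
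\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proximal Stochastic Gradient Langevin Algorithm (PSGLA) samples from a log concave distribution whose potential has a nonsmooth part, which may be infinite. Salim and Richt\'arik derived its complexity from a one step inequality between Wasserstein distances and a duality gap. Their proof rests on the theory of gradient flows in the space of probability measures. We prove the same inequality, with the same constants, from Bayes' rule and Talagrand's inequality for a Gaussian measure. The idea is to cut the Gaussian noise of one iteration into two halves, to condition on the result of the first half, and to couple the second half with the posterior distribution. This proof involves no flow, no geodesic and no passage to the limit. Our key lemma also shows that the duality gap is nonnegative. The convergence rates of PSGLA follow, including the complexity $\cO(1/\varepsilon^2)$ in 2-Wasserstein distance in the strongly convex case.
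\end{abstract}

\section{Introduction}

Many problems in Bayesian learning require samples from a distribution $\mu^\star\propto\exp(-V)$ on $\sX=\bR^d$, where
\[
V=F+G,\qquad F(x)=\bE_\xi f(x,\xi).
\]
Here $F$ is a smooth convex data term, known through stochastic gradients. The convex function $G:\sX\to(-\infty,+\infty]$ encodes a prior or a constraint, and is known through its proximity operator. One iteration of PSGLA~\cite{DMM,SR} with step size $\gamma>0$ reads
\begin{equation}\label{eq:psgla}
x^{k+1/2}=x^k-\gamma\nabla f(x^k,\xi^{k+1})+\sqrt{2\gamma}\,N^{k+1},\qquad x^{k+1}=\prox_{\gamma G}(x^{k+1/2}).
\end{equation}
The $\xi^k$ are copies of $\xi$, the $N^k$ are standard Gaussian vectors, $x^0$ is square integrable, and all these variables are independent.

When $G$ takes the value $+\infty$, the Kullback-Leibler (KL) divergence of the iterates from $\mu^\star$ can be infinite. Salim and Richt\'arik~\cite{SR} replaced this divergence by a duality gap. Their main theorem~\cite[Theorem~5]{SR} says that each iteration reduces the squared Wasserstein distance to $\mu^\star$ by at least $2\gamma$ times the gap, up to an error of order $\gamma^2$. The gradient step and the proximal step are handled by expanding squares. The difficulty is the Gaussian step, for which one needs
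\begin{equation}\label{eq:evi}
W^2(\eta',\zeta)+2\gamma\big(\cH(\eta')-\cH(\zeta)\big)\le W^2(\eta,\zeta),\qquad \eta'=\eta*\cN(0,2\gamma I),
\end{equation}
where $W$ is the 2-Wasserstein distance and $\cH(\mu)=\int\mu\log\mu$. This is the Evolution Variational Inequality (EVI) of the heat flow. We show that it can be proved in a few lines, without the flow.

\subsection{Related works}

\paragraph{First, the existing analysis of PSGLA imports the EVI from gradient flow theory.}
The proof in~\cite{SR} invokes Lemma~30 of Durmus et al~\cite{DMM}. That paper obtains~\eqref{eq:evi} by identifying the heat equation with the Wasserstein gradient flow of $\cH$, and integrating the differential inequality that the theory of Ambrosio et al~\cite{AGS} provides for geodesically convex functionals; see~\cite[Lemma~5]{DMM}. To show that the duality gap is nonnegative, \cite{SR} also uses the description of Wasserstein subdifferentials in~\cite[Theorem~10.4.13]{AGS}. Ehrhardt et al~\cite{EKS} carry this framework over to inexact proximal steps. For smooth potentials, Dalalyan and Karagulyan~\cite{DK} recently sharpened the Wasserstein bounds of~\cite{DMM} by a short coupling with the Langevin diffusion. Their estimate has no entropy term (see~\cite[Lemma~1 and Remark~1]{DK}), so it does not control the duality gap.

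\paragraph{Second, the other proofs of the EVI that we know are also dynamical.}
Daneri and Savar\'e~\cite{DS} use the Benamou-Brenier formula and differentiate the action of a curve of measures deformed by the heat flow. A dual version, based on the Hamilton-Jacobi equation, is presented by Bakry et al~\cite[Section~6]{BGL}. These computations are made on smooth curves of densities, and general measures are reached by approximation.

\paragraph{Finally, each of our ingredients is classical.}
Lemma~\ref{lem:T2} and its proof are due to Talagrand~\cite{Tal}. Inequality~\eqref{eq:mix} below is a form of the Gaussian log-Harnack inequality, and we obtain it by convexity, as in Wu's proof of the HWI inequality (see~\cite{CF}) and in~\cite{AC}. Identity~\eqref{eq:bayes} is a one step form of the time reversal of relative entropy~\cite{Fol}. The closest argument that we know is in~\cite[Section~5(ii)]{BGL}, where the log-Harnack inequality and a dual form of Talagrand's inequality give the Wasserstein contraction of the heat flow. That argument produces no entropy term. We have not seen~\eqref{eq:evi} derived from these ingredients before. Inequality~\eqref{eq:tangent} is the known ``above the tangent'' property of the entropy~\cite{CE,AGS}, and the principle of deducing convexity properties from an EVI comes from~\cite{DS}.

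\subsection{Contributions}

\emph{The statements on PSGLA in this paper are those of Salim and Richt\'arik, and~\eqref{eq:evi} is known. Our contribution is a proof that dispenses with the differential calculus on the Wasserstein space.}

$\bullet$ We prove~\eqref{eq:evi} by one application of Bayes' rule and one application of Talagrand's inequality (Lemma~\ref{lem:noise}). The argument applies directly to nonsmooth measures.

$\bullet$ We deduce~\cite[Theorem~5]{SR} in full (Theorem~\ref{th:main}). The remaining Euclidean estimates are those of~\cite{DMM,SR}, and we reprove them.

$\bullet$ We deduce the nonnegativity of the duality gap from the same lemma (Theorem~\ref{th:dual}), and hence all the rates of~\cite[Corollary~6]{SR}.

Section~\ref{sec:back} lists the textbook facts that we use, and the assumptions. Section~\ref{sec:pd} recalls the duality gap, Section~\ref{sec:noise} presents the key lemma, and Section~\ref{sec:main} states the results on PSGLA. The proofs are in the appendix. They include a proof of Talagrand's inequality, and they use no result of~\cite{SR}, \cite{DMM} or~\cite{AGS}.

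\section{Background}\label{sec:back}

\subsection{Convex analysis}

The following facts can be found in~\cite{BC}. Let $G$ belong to the class $\Gamma_0(\sX)$ of proper lower semicontinuous convex functions, and let $G^\ast\in\Gamma_0(\sX)$ be its Fenchel transform. Then $\ps{x,y}\le G(x)+G^\ast(y)$, and equality is equivalent to each of the conditions $y\in\partial G(x)$ and $x\in\partial G^\ast(y)$. The points $x'=\prox_{\gamma G}(x)$ and $y'=\prox_{G^\ast/\gamma}(x/\gamma)$ are Lipschitz functions of $x$, and satisfy Moreau's decomposition
\begin{equation}\label{eq:moreau}
x=x'+\gamma y',\qquad x'\in\partial G^\ast(y').
\end{equation}
If $x,y$ are square integrable random vectors with $x\in\partial G^\ast(y)$ a.s., then $G^\ast(y)$ is integrable. Indeed, it lies between an affine function of $y$ and $G^\ast(y_0)+\ps{x,y-y_0}$, for any fixed $y_0\in\dom(G^\ast)$.

\subsection{Optimal transport}

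\paragraph{Wasserstein distance.}
Let $\cP_2(\sX)$ be the set of probability measures with a finite second moment. For $\mu,\nu\in\cP_2(\sX)$, $W^2(\mu,\nu)$ is the minimum of $\bE\|X-Y\|^2$ over all $X\sim\mu$, $Y\sim\nu$. Convergence for $W$ means weak convergence together with convergence of second moments. A mixture of couplings is a coupling of the mixtures, so random probability measures $\alpha,\beta$ satisfy
\begin{equation}\label{eq:Wconvex}
W^2(\bE\alpha,\bE\beta)\le\bE\,W^2(\alpha,\beta).
\end{equation}
If $\mu$ has a density, the optimal coupling is $Y=T_\mu^\nu(X)$, where $T_\mu^\nu=\nabla\varphi$ for some $\varphi\in\Gamma_0(\sX)$ (Brenier's theorem). See~\cite[Theorems~4.1, 4.8, 6.9 and~9.4]{Vil}.

\paragraph{Entropy.}
We use the same letter for a measure and its density. Set $\cE_F(\mu)=\int F\,d\mu$, $\cH(\mu)=\int\log\mu\,d\mu$ and $\KL(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$. The last two are $+\infty$ when the relevant density does not exist. The functional $\KL(\cdot|\nu)$ is nonnegative, convex and weakly lower semicontinuous. On $\cP_2(\sX)$,
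\[
\cH(\mu)=\KL(\mu|\cN(0,I))-\tfrac12\textstyle\int\|x\|^2d\mu(x)-\tfrac d2\log(2\pi).
\]
Hence $\cH>-\infty$, $\cH$ is finite at bounded densities, and $\cH$ is lower semicontinuous for $W$. By Jensen's inequality, convolution with a probability measure does not increase $\cH$.

\begin{lemma}[Talagrand~\cite{Tal}]\label{lem:T2}
Let $g_a=\cN(a,\gamma I)$, with $a\in\sX$. Every $q\in\cP_2(\sX)$ satisfies $W^2(q,g_a)\le2\gamma\KL(q|g_a)$.
\end{lemma}

\subsection{Assumptions on $F$ and $G$}

We work in the setting of~\cite{SR}, and keep its numbering of the assumptions. Let $D=\dom(G)$.

\begin{assumption}\label{as:1}
$F$ is convex with an $L$-Lipschitz gradient, and $G\in\Gamma_0(\sX)$.
\end{assumption}

We fix $\lambda_F,\lambda_{G^\ast}\ge0$ such that $F$ is $\lambda_F$-strongly convex and $G^\ast$ is $\lambda_{G^\ast}$-strongly convex. The value $0$ is always allowed. A positive $\lambda_{G^\ast}$ means that $G$ is $1/\lambda_{G^\ast}$-smooth.

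\begin{assumption}\label{as:2}
$0<\int\exp(-V(x))\,dx<\infty$.
\end{assumption}

A log concave function with a positive finite integral is bounded by $c\exp(-c'\|x\|)$ for some $c,c'>0$~\cite[Lemma~2.2.1]{BGVV}. Thus $\mu^\star\in\cP_2(\sX)$ and $\cH(\mu^\star)$ is finite. The boundary of the convex set $D$ is negligible and $G$ is locally Lipschitz on $\interior(D)$, so $\nabla G$ exists $\mu^\star$-a.e.

\begin{assumption}\label{as:3}
$\int_{\interior(D)}\|\nabla G\|^2d\mu^\star<\infty$.
\end{assumption}

\begin{assumption}\label{as:4}
$\exp(-V)$ has a locally integrable weak gradient on $\sX$.
\end{assumption}

\begin{assumption}\label{as:5}
For all $x\in\sX$, $\bE_\xi\nabla f(x,\xi)=\nabla F(x)$ and $\bE_\xi\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma_F^2$.
\end{assumption}

The bounded variance condition is printed in~\cite{SR} as $\mathbb V_\xi(\|\nabla f(x,\xi)\|)\le\sigma_F^2$. It has to be understood in the usual sense above; see Remark~\ref{rk:var}. Under Assumptions~\ref{as:1} and~\ref{as:5}, all the iterates are square integrable, by induction.

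\section{Primal dual optimality}\label{sec:pd}

Fix a random vector $x^\star\sim\mu^\star$, and let $L^2$ be the space of square integrable random vectors on the same probability space. Put $y^\star=\nabla G(x^\star)\in L^2$ and call $\nu^\star$ its law. Since $x^\star\in\partial G^\ast(y^\star)$, the variable $G^\ast(y^\star)$ is integrable. For $\mu\in\cP_2(\sX)$ and $y\in L^2$, the Lagrangian and the duality gap of~\cite{SR} are
\[
\Lag(\mu,y)=\cE_F(\mu)+\cH(\mu)-\bE G^\ast(y)+\bE\ps{x,y},\qquad \DG(\mu,y)=\Lag(\mu,y^\star)-\Lag(\mu^\star,y),
\]
where $x=T_{\mu^\star}^\mu(x^\star)$. Written out, the gap is the following element of $(-\infty,+\infty]$:
\begin{equation}\label{eq:gap}
\begin{aligned}
\DG(\mu,y)&=\cE_F(\mu)-\cE_F(\mu^\star)+\cH(\mu)-\cH(\mu^\star)+\bE B(x,y),\\
B(x,y)&:=G^\ast(y)-G^\ast(y^\star)-\ps{x^\star,y-y^\star}+\ps{y^\star,x-x^\star}.
\end{aligned}
\end{equation}

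\begin{theorem}[{Nonnegativity of the gap~\cite[Theorem~3]{SR}}]\label{th:dual}
Under Assumptions~\ref{as:1}--\ref{as:4}, $\DG(\mu,y)\ge0$ for all $\mu\in\cP_2(\sX)$ and $y\in L^2$.
\end{theorem}

We obtain Theorem~\ref{th:dual} by letting the step size tend to zero in Lemma~\ref{lem:noise} below. It is needed for the rates, but not for the main theorem.

\section{Bayesian representation of the Gaussian step}\label{sec:noise}

\paragraph{Intuition.}
Let $X$ be the point to which noise of variance $2\gamma$ is about to be added, and let $Z$ be a sample of the target, coupled with $X$. Add only noise of variance $\gamma$, and regard the result $U$ as an observation of $Z$. There are two ways to continue from $U$. Adding the other half of the noise completes the Gaussian step. Drawing from the posterior of $Z$ given $U$ returns to the target. It is therefore enough to couple these two moves. The first is Gaussian, so Talagrand's inequality bounds the cost by a KL divergence. Bayes' rule computes this divergence, and the two entropies in~\eqref{eq:evi} come from the prior and the marginal likelihood.

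\paragraph{Rigorous statement.}
Inequality~\eqref{eq:evi} is the case of the next lemma in which $(X,Z)$ is an optimal coupling.

\begin{lemma}\label{lem:noise}
Let $X,Z$ be square integrable random vectors, where $Z\sim\zeta$ and $\cH(\zeta)<\infty$. Let $\eta_t$ be the law of $X+\sqrt t\,N$, where $N$ is a standard Gaussian vector independent of $(X,Z)$. Then, for all $\gamma>0$,
\[
W^2(\eta_{2\gamma},\zeta)+2\gamma\big(\cH(\eta_{2\gamma})-\cH(\zeta)\big)\le\bE\|X-Z\|^2.
\]
\end{lemma}

\section{Main results}\label{sec:main}

Let $\mu^k$ and $\mu^{k+1/2}$ be the laws of $x^k$ and $x^{k+1/2}$ in~\eqref{eq:psgla}. Let $\nu^{k+1}$ be the law of the dual iterate $\prox_{G^\ast/\gamma}(x^{k+1/2}/\gamma)$. Define
\[
x_\star^{k+1/2}=T_{\mu^\star}^{\mu^{k+1/2}}(x^\star),\qquad
y_\star^{k+1}=\prox_{G^\ast/\gamma}(x_\star^{k+1/2}/\gamma),\qquad
C=\int_{\interior(D)}\|\nabla G\|^2d\mu^\star+2(Ld+\sigma_F^2).
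\]

\begin{theorem}[{\cite[Theorem~5]{SR}}]\label{th:main}
Under Assumptions~\ref{as:1}, \ref{as:2}, \ref{as:3} and~\ref{as:5}, for all $0<\gamma\le1/L$ and $k\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
W^2(\mu^{k+1},\mu^\star)\le{}&(1-\gamma\lambda_F)W^2(\mu^k,\mu^\star)-\gamma(\lambda_{G^\ast}+\gamma)W^2(\nu^{k+1},\nu^\star)\\
&-2\gamma\big(\Lag(\mu^{k+1/2},y^\star)-\Lag(\mu^\star,y_\star^{k+1})\big)+\gamma^2C.
\end{aligned}
\end{equation}
\end{theorem}

The proof adds Lemma~\ref{lem:noise} to three Euclidean inequalities. As in~\cite{SR}, the optimality of $(\mu^\star,y^\star)$ plays no role in it. We only use that $\mu^\star\in\cP_2(\sX)$ has finite entropy, that $y^\star\in L^2$, and that $G^\ast(y^\star)$ is integrable. Together with Theorem~\ref{th:dual}, inequality~\eqref{eq:main} gives the rates.

\begin{corollary}[{\cite[Corollary~6]{SR}}]\label{cor}
Under Assumptions~\ref{as:1}--\ref{as:5}, for all $0<\gamma\le1/L$ and $k\ge1$,
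\begin{align*}
\min_{0\le j<k}\DG(\mu^{j+1/2},y_\star^{j+1})&\le\frac{W^2(\mu^0,\mu^\star)}{2\gamma k}+\frac{\gamma C}{2},\\
\min_{1\le j\le k}W^2(\nu^j,\nu^\star)&\le\frac{W^2(\mu^0,\mu^\star)}{\gamma(\lambda_{G^\ast}+\gamma)k}+\frac{\gamma C}{\lambda_{G^\ast}+\gamma},\\
W^2(\mu^k,\mu^\star)&\le(1-\gamma\lambda_F)^kW^2(\mu^0,\mu^\star)+\frac{\gamma C}{\lambda_F}\qquad\text{if }\lambda_F>0.
\end{align*}
\end{corollary}

In particular, if $\lambda_F>0$ and $\gamma=\min(1/L,\lambda_F\varepsilon^2/(2C))$, then $W(\mu^k,\mu^\star)\le\varepsilon$ as soon as
\[
k\ge\max\Big(\frac{L}{\lambda_F},\frac{2C}{\lambda_F^2\varepsilon^2}\Big)\log\frac{2W^2(\mu^0,\mu^\star)}{\varepsilon^2}.
\]
Up to the logarithm, this is the complexity $\cO(1/\varepsilon^2)$.

\section{Conclusion}

The primal dual inequality of PSGLA is a statement about one discrete step, and it can be proved within that step. Once the noise is cut in two, Bayes' rule and Talagrand's inequality do the work previously done by gradient flow theory. Lemma~\ref{lem:noise} does not involve the potential, so the same shortcut is available in other analyses of Langevin algorithms that rely on~\eqref{eq:evi}, such as~\cite{DMM}.

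\appendix
\part*{Appendix}

\section{Postponed proofs}

Sections~\ref{pf:T2}--\ref{pf:main} form the complete proof of the main theorem. Sections~\ref{pf:dual} and~\ref{pf:cor} derive the rates.

\subsection{Proof of Lemma~\ref{lem:T2}}\label{pf:T2}

We recall Talagrand's argument. By translation and scaling, we may replace $g_a$ by $g=\cN(0,I)$. Let $N\sim g$, and assume that $\KL(q|g)<\infty$.

Let $d=1$, and let $S$ be the nondecreasing map such that $S(N)\sim q$. The distribution functions $Q$ of $q$ and $\Phi$ of $g$ satisfy $Q\circ S=\Phi$. Almost surely, $S$ is differentiable at $N$ and $Q'=q$ at $S(N)$, so that $q(S(N))S'(N)=g(N)$. Moreover, $\bE S'(N)\le\int g\,dS=\bE(NS(N))$, by monotonicity and integration by parts. Since $\log s\le s-1$,
\[
\KL(q|g)=\bE\big(\tfrac12S(N)^2-\tfrac12N^2-\log S'(N)\big)\ge\tfrac12\bE S(N)^2+\tfrac12-\bE(NS(N))=\tfrac12\bE(S(N)-N)^2.
\]
For general $d$, build $Z\sim q$ one coordinate at a time. Set $Z_i=S_i(N_i)$, where $S_i$ is the above map for the conditional law $q_i$ of the $i$th coordinate given the previous values $Z_1,\dots,Z_{i-1}$. These values are independent of $N_i$. The case $d=1$ and the chain rule for KL give $\bE\|Z-N\|^2\le2\sum_i\bE\KL(q_i|\cN(0,1))=2\KL(q|g)$. \qed

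\subsection{Proof of Lemma~\ref{lem:noise}}

Let $U=X+\sqrt\gamma\,N\sim\eta_\gamma$ and $g_a=\cN(a,\gamma I)$. Denote by $p_z$ the density of $U$ given $Z=z$, and by $q_u$ the density of $Z$ given $U=u$. Since $p_Z=\bE(g_X\mid Z)$, the convexity of KL gives
\begin{equation}\label{eq:mix}
\bE\KL(p_Z|g_Z)\le\bE\KL(g_X|g_Z)=\frac{1}{2\gamma}\bE\|X-Z\|^2.
\end{equation}
By Bayes' rule and the symmetry $g_u(z)=g_z(u)$,
\[
\frac{q_U(Z)}{g_U(Z)}=\frac{p_Z(U)}{g_Z(U)}\cdot\zeta(Z)\cdot\frac{1}{\eta_\gamma(U)}.
\]
The three factors on the right have integrable logarithms, respectively by~\eqref{eq:mix}, because $\cH(\zeta)$ is finite, and because $\eta_\gamma\in\cP_2(\sX)$ has a bounded density. Taking logarithms and expectations,
\begin{equation}\label{eq:bayes}
\bE\KL(q_U|g_U)=\bE\KL(p_Z|g_Z)+\cH(\zeta)-\cH(\eta_\gamma).
\end{equation}
Now $\bE q_U=\zeta$ and $\bE g_U=\eta_{2\gamma}$. Using~\eqref{eq:Wconvex}, then Lemma~\ref{lem:T2}, then~\eqref{eq:bayes} and~\eqref{eq:mix},
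\[
W^2(\zeta,\eta_{2\gamma})\le\bE\,W^2(q_U,g_U)\le2\gamma\,\bE\KL(q_U|g_U)\le\bE\|X-Z\|^2+2\gamma\big(\cH(\zeta)-\cH(\eta_\gamma)\big).
\]
Finally, $\cH(\eta_{2\gamma})\le\cH(\eta_\gamma)$ because $\eta_{2\gamma}=\eta_\gamma*g_0$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

\paragraph{Part I: the forward step.}
The statement depends on the iterates only through their laws. We may thus assume that $x^k$ is optimally coupled with some $Z\sim\mu^\star$, and that $(\xi^{k+1},N^{k+1})$ is independent of $(x^k,Z)$. Put $h=\nabla f(x^k,\xi^{k+1})$ and $X=x^k-\gamma h$. Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:a}
W^2(\mu^{k+1/2},\mu^\star)+2\gamma\big(\cH(\mu^{k+1/2})-\cH(\mu^\star)\big)\le\bE\|X-Z\|^2.
\end{equation}
Expand the last square. Since $\bE(h\mid x^k,Z)=\nabla F(x^k)$ and $\ps{\nabla F(x^k),x^k-Z}\ge F(x^k)-F(Z)+\frac{\lambda_F}{2}\|x^k-Z\|^2$,
\begin{equation}\label{eq:b}
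\bE\|X-Z\|^2+2\gamma\big(\cE_F(\mu^k)-\cE_F(\mu^\star)\big)\le(1-\gamma\lambda_F)W^2(\mu^k,\mu^\star)+\gamma^2\bE\|h\|^2.
\end{equation}
The increment $\delta=x^{k+1/2}-x^k$ satisfies $\bE(\delta\mid x^k)=-\gamma\nabla F(x^k)$ and $\bE\|\delta\|^2=\gamma^2\bE\|h\|^2+2\gamma d$. By smoothness, $F(x^k+\delta)-F(x^k)\le\ps{\nabla F(x^k),\delta}+\frac L2\|\delta\|^2$. As $\gamma L\le1$,
\begin{equation}\label{eq:c}
2\gamma\big(\cE_F(\mu^{k+1/2})-\cE_F(\mu^k)\big)\le-2\gamma^2\bE\|\nabla F(x^k)\|^2+\gamma^2\bE\|h\|^2+2\gamma^2Ld.
\end{equation}

\paragraph{Part II: the backward step.}
Write $x=x_\star^{k+1/2}$, $x'=\prox_{\gamma G}(x)\sim\mu^{k+1}$ and $y'=y_\star^{k+1}\sim\nu^{k+1}$. By~\eqref{eq:moreau}, $(x'-x^\star)+\gamma(y'-y^\star)=(x-x^\star)-\gamma y^\star$. Squaring both sides,
\[
\|x'-x^\star\|^2+\gamma^2\|y'-y^\star\|^2+2\gamma\big[\ps{x'-x^\star,y'-y^\star}+\ps{y^\star,x-x^\star}\big]=\|x-x^\star\|^2+\gamma^2\|y^\star\|^2.
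\]
Since $x'\in\partial G^\ast(y')$, we have $\ps{x',y'-y^\star}\ge G^\ast(y')-G^\ast(y^\star)+\frac{\lambda_{G^\ast}}{2}\|y'-y^\star\|^2$. So the bracket is at least $B(x,y')+\frac{\lambda_{G^\ast}}{2}\|y'-y^\star\|^2$. Take expectations, and recall that $(x,x^\star)$ is an optimal coupling:
\begin{equation}\label{eq:d}
W^2(\mu^{k+1},\mu^\star)+\gamma(\lambda_{G^\ast}+\gamma)W^2(\nu^{k+1},\nu^\star)+2\gamma\,\bE B(x,y')\le W^2(\mu^{k+1/2},\mu^\star)+\gamma^2\bE\|y^\star\|^2.
\end{equation}

Add~\eqref{eq:a}--\eqref{eq:d}, in which every term is finite. By~\eqref{eq:gap}, the terms in $\cH$, $\cE_F$ and $B$ sum to $2\gamma\DG(\mu^{k+1/2},y_\star^{k+1})$. Since $\bE\|h\|^2-\bE\|\nabla F(x^k)\|^2\le\sigma_F^2$, the error terms sum to at most $\gamma^2C$. This is~\eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:dual}}\label{pf:dual}

We may assume that $\cH(\mu)<\infty$. Let $x=T_{\mu^\star}^\mu(x^\star)=\nabla\varphi(x^\star)$ with $\varphi\in\Gamma_0(\sX)$, and let $v=\nabla V(x^\star)=\nabla F(x^\star)+y^\star\in L^2$. By convexity, $B(x,y)\ge\ps{y^\star,x-x^\star}$ and $F(x)-F(x^\star)\ge\ps{\nabla F(x^\star),x-x^\star}$. In view of~\eqref{eq:gap}, it suffices to prove
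\begin{equation}\label{eq:tangent}
\cH(\mu)-\cH(\mu^\star)+\bE\ps{v,x-x^\star}\ge0.
\end{equation}

\paragraph{Part I: integration by parts.}
The weak gradient in Assumption~\ref{as:4} equals $-\exp(-V)\nabla V$ a.e.\ on $\interior(D)$, and vanishes a.e.\ elsewhere. Hence $\bE\dive u(x^\star)=\bE\ps{v,u(x^\star)}$ for every compactly supported $C^1$ vector field $u$. Since $x^\star,v\in L^2$, a cutoff extends this identity to all Lipschitz $C^1$ fields. In particular, $\bE\ps{v,x^\star}=d$.

Let $P_t$ denote convolution with $\cN(0,2tI)$, and let $\psi$ be convex and Lipschitz. Then $P_t\psi-\psi=\int_0^t\dive(P_s\nabla\psi)\,ds$, and the integrand is nonnegative because $P_s\psi$ is convex. So $P_t\psi\ge\psi$, and
\begin{equation}\label{eq:ibp}
\frac1t\,\bE(P_t\psi-\psi)(x^\star)=\frac1t\int_0^t\bE\ps{v,P_s\nabla\psi(x^\star)}\,ds\ \xrightarrow[t\to0]{}\ \bE\ps{v,\nabla\psi(x^\star)},
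\end{equation}
since $P_s\nabla\psi$ is uniformly bounded and tends to $\nabla\psi$ a.e.

\paragraph{Part II: truncation.}
Take $n$ so large that the event $A_n=\{\|x\|\le n\}$ has positive probability. Let $\mu_n^\star$ and $\mu_n$ be the laws of $x^\star$ and $x$ given $A_n$. The function
\[
\varphi_n(a)=\sup_{\|b\|\le n}\big\{\ps{a,b}-\varphi^\ast(b)\big\}
\]
is convex and $n$-Lipschitz. On $A_n$, the supremum defining $\varphi_n(x^\star)$ is attained at $b=x$. Hence, a.s.\ on $A_n$,
\begin{equation}\label{eq:attain}
\varphi^\ast(x)=\ps{x^\star,x}-\varphi_n(x^\star)\qquad\text{and}\qquad\nabla\varphi_n(x^\star)=x.
\end{equation}
Outside $A_n$, $\|\nabla\varphi_n(x^\star)\|\le n<\|x\|$. By dominated convergence, $\nabla\varphi_n(x^\star)\to x$ in $L^2$.

\paragraph{Part III: small steps in Lemma~\ref{lem:noise}.}
Let $(a,b)$ be an optimal coupling of $P_t\mu_n^\star$ and $\mu_n$. Apply Lemma~\ref{lem:noise} with $\gamma=t$ to the pair $(x^\star,x)$ conditioned on $A_n$. Expanding the squares and using $\bE\|a\|^2=\bE(\|x^\star\|^2\mid A_n)+2td$, we get the first inequality in
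\[
t\big(d+\cH(P_t\mu_n^\star)-\cH(\mu_n)\big)\le\bE\ps{a,b}-\bE\big(\ps{x^\star,x}\mid A_n\big)\le\bE\big((P_t\varphi_n-\varphi_n)(x^\star)\mid A_n\big).
\]
The second follows from $\ps{a,b}\le\varphi_n(a)+\varphi^\ast(b)$ and~\eqref{eq:attain}. As $P_t\varphi_n\ge\varphi_n$, the right hand side is at most $\bE(P_t\varphi_n-\varphi_n)(x^\star)/\bP(A_n)$. Divide by $t$ and let $t\to0$. By~\eqref{eq:ibp} and the lower semicontinuity of $\cH$,
\[
d+\cH(\mu_n^\star)-\cH(\mu_n)\le\bE\ps{v,\nabla\varphi_n(x^\star)}/\bP(A_n).
\]
As $n\to\infty$, we have $\bP(A_n)\to1$, $W(\mu_n^\star,\mu^\star)\to0$, and $\cH(\mu_n)=\bE(\log\mu(x)\mid A_n)-\log\bP(A_n)\to\cH(\mu)$. Using lower semicontinuity again, $d+\cH(\mu^\star)-\cH(\mu)\le\bE\ps{v,x}$. Since $d=\bE\ps{v,x^\star}$, this is~\eqref{eq:tangent}. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

Since $\lambda_F\le L$, we have $0\le1-\gamma\lambda_F\le1$. Summing~\eqref{eq:main} over the first $k$ iterations,
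\[
\sum_{j=0}^{k-1}\Big(2\gamma\DG(\mu^{j+1/2},y_\star^{j+1})+\gamma(\lambda_{G^\ast}+\gamma)W^2(\nu^{j+1},\nu^\star)\Big)\le W^2(\mu^0,\mu^\star)+k\gamma^2C.
\]
Every term on the left is nonnegative by Theorem~\ref{th:dual}, and the first two bounds follow. For the same reason, \eqref{eq:main} implies $W^2(\mu^{j+1},\mu^\star)\le(1-\gamma\lambda_F)W^2(\mu^j,\mu^\star)+\gamma^2C$. The third bound follows by induction. \qed

\begin{remark}\label{rk:var}
In Assumption~\ref{as:5}, a bound on the variance of the scalar $\|\nabla f(x,\xi)\|$ would not suffice. Take $d=1$, $G(x)=x^2/2$ and $f(x,\xi)=R\xi x$, where $\xi=\pm1$ is a fair sign. Then $F=0$ and this scalar variance is $0$. With $L=\gamma=1$, $\sigma_F=0$ and $\mu^0=\mu^\star$, inequality~\eqref{eq:main} and Theorem~\ref{th:dual} would give $W^2(\mu^1,\mu^\star)\le3$ for every $R$. This fails for large $R$, since $\mu^1$ has second moment $(3+R^2)/4$.
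\end{remark}

\end{document}
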